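# The Computational Cost of Adversarial Consistency under Massart Noise

Claude

*Autonomous unpublished manuscript*

## Abstract

Awasthi, Frank, Mao, Mohri and Zhong (2021) showed that calibrated surrogates need not be consistent for the adversarial loss. Their counterexample has a rotation-invariant marginal and halfspace labels flipped with probability at most $1/4$. For the standard loss, such distributions are learnable in polynomial time in every dimension. Does the adversary defeat only the surrogates on this family, or every efficient algorithm?

We show that it defeats every efficient statistical query (SQ) algorithm, and we determine by how much. For Gaussian inputs in $\mathbb R^d$, flipping probability at most $p\le 1/4$ and radius $\gamma\le1$, standard training attains excess adversarial error $O(\Delta)$, where $\Delta=p\gamma/\sqrt{\log(1/p)}$. In high dimension, finding a linear classifier with excess error $\epsilon\ll\Delta$ has SQ complexity $d^{\Theta(\Delta^2/\epsilon^2)}$, with absolute constants in the exponent. Under a worst-case lattice assumption, no algorithm at all runs in time $\mathrm{poly}(d/\epsilon)$. Learners that may output any classifier face a threshold: the problem remains hard if $\gamma^2\le p/8$ and is polynomial if $\gamma^2\ge 6p$.

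**Keywords:** Adversarial Robustness, Consistency, Massart Noise, Statistical Queries.

## 1. Introduction

A robust classifier must label correctly every point within distance $\gamma$ of its input. The resulting adversarial $0/1$ loss is usually minimized through a surrogate, which is *$\mathscr H$-consistent* if minimizing it over a hypothesis set $\mathscr H$ also minimizes the adversarial error over $\mathscr H$. Awasthi et al. (2021) showed that continuous margin-based losses lack this property for unit-norm linear classifiers, and they recovered consistency under realizability assumptions.

Their counterexample is very mild. Inputs are uniform on the unit circle, a halfspace assigns the labels, and the labels on one arc are flipped with probability $1/4$. This is Massart noise over a rotation-invariant marginal. For the standard loss, that setting is easy in every dimension: gradient descent on a sigmoid, sharpened according to the target accuracy, finds the labeling halfspace in polynomial time (Diakonikolas, Kontonis, Tzamos and Zarifis, 2020).

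The counterexample concerns one fixed surrogate at a time, so it does not exclude the same remedy for the adversarial loss. This leads to our question. *On the family to which the counterexample belongs, what does it cost to come within $\epsilon$ of the best linear adversarial error?*

The answer is governed by
$$\Delta=\frac{p\gamma}{\sqrt{\log(1/p)}}\qquad\text{and}\qquad \kappa=\Big(\frac\Delta\epsilon\Big)^2,$$
where $p$ bounds the flipping probability. The labeling halfspace, which standard training finds, has excess adversarial error $O(\Delta)$.

In Section 3, we prove that the SQ complexity of proper learning is $d^{\Theta(\kappa)}$. Improving the guarantee of standard training by a factor $m$ therefore costs $d^{\Theta(m^2)}$. For fixed $p,\gamma>0$, however small, the complexity is $d^{\Theta(1/\epsilon^2)}$, the same as for standard learning with *arbitrary* labels. Yet the problem is polynomial if either $p$ or $\gamma$ is zero. We also prove hardness for all algorithms under a lattice assumption.

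In Section 4, the learner may return any classifier. We show that the problem changes from hard to easy when $\gamma$ passes a threshold of order $\sqrt p$.

Earlier separations between standard and robust learning use specially designed tasks, and earlier hardness results for robust halfspaces use worst-case marginals and labels. To our knowledge, this is the first separation for halfspaces with Gaussian inputs and bounded noise. Appendix A discusses related work and the origin of our tools. All proofs are in Appendix B.

## 2. Preliminaries

Labels lie in $\{-1,1\}$, norms are Euclidean, and $d\ge2$. The adversarial loss and the adversarial generalization error are
$$\ell_\gamma(f,\mathbf x,y)=\sup_{\|\mathbf x'-\mathbf x\|\le\gamma}\mathbb 1_{yf(\mathbf x')\le0},\qquad \mathcal R_{P}(f)=\mathbb E_{P}[\ell_\gamma(f,\mathbf x,y)].$$
We identify $\mathscr H_{\rm lin}=\{\mathbf x\mapsto\mathbf w\cdot\mathbf x:\|\mathbf w\|=1\}$ with the unit sphere. Then $\mathcal R_P(\mathbf w)=P(y\,\mathbf w\cdot\mathbf x\le\gamma)$, and we write $\mathcal R_P^*=\min_{\|\mathbf w\|=1}\mathcal R_P(\mathbf w)$.

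**Definition 1 (Massart family).** $\mathscr M_d(p)$ is the set of distributions with $\mathbf x\sim N(0,I_d)$ and
$$\mathbb E[y\mid\mathbf x]=\operatorname{sgn}(\mathbf w^*\cdot\mathbf x)\,(1-2\xi(\mathbf x))$$
for some unit vector $\mathbf w^*$ and some measurable flipping probability $\xi:\mathbb R^d\to[0,p]$.

Throughout, $p\in(0,1/4]$, $\gamma\in(0,1]$ and $\epsilon\in(0,1/2]$. Larger radii are of little interest, since at $\gamma=1$ every member of $\mathscr H_{\rm lin}$ already has error above $0.68$. The symbols $c_0,C_0$ denote positive absolute constants that may differ between statements.

**Definition 2 (Learner).** An *$\epsilon$-learner* knows $d,p,\gamma,\epsilon$. For every $P\in\mathscr M_d(p)$, with probability at least $2/3$, it returns a Borel function $f$ with $\mathcal R_P(f)\le\mathcal R^*_P+\epsilon$. It is *proper* if $f\in\mathscr H_{\rm lin}$.

**Statistical queries.** An SQ algorithm (Kearns, 1998) submits functions $q(\mathbf x,y)\in[-1,1]$ and receives $\mathbb E_P[q]$ up to a tolerance. Its *SQ complexity* is at most $N$ if it makes at most $N$ queries, each of tolerance at least $1/N$. The model covers the minimization of any surrogate risk from approximate values and gradients.

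**Lattice problems.** Let $\mathrm{CLWE}_n$ be the following task. One receives i.i.d. pairs $(\mathbf z,\Phi)$ with $\mathbf z\sim N(0,I_n)$ and $\Phi\in\mathbb R/2\pi\mathbb Z$, and must distinguish two cases:

- $\Phi$ is uniform and independent of $\mathbf z$;
- $\Phi=6\sqrt n\;\mathbf v\cdot\mathbf z+e$, where $\mathbf v$ is a uniformly random unit vector common to all pairs and $e\sim N(0,1)$ is fresh noise.

This is the continuous LWE problem of Bruna, Regev, Song and Tang (2021), rescaled. Their noise parameter is $1/\sqrt{2\pi}$ and their frequency parameter is $6\sqrt{n/(2\pi)}\ge2\sqrt n$. They prove that a polynomial-time distinguisher yields polynomial-time quantum algorithms approximating the worst-case lattice problems GapSVP and SIVP within $\tilde O(n)$. The *lattice assumption* is that such algorithms do not exist. Real arithmetic has unit cost.

## 3. Proper Learning

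We begin with what standard training achieves.

**Proposition 3.** Let $P\in\mathscr M_d(p)$. Every minimizer $\mathbf w$ of $\mathcal R_P$ over $\mathscr H_{\rm lin}$ satisfies $\sin\angle(\mathbf w,\mathbf w^*)\le20\gamma/\sqrt{\log(1/p)}$. Moreover, $\mathcal R_P(\mathbf w^*)\le\mathcal R^*_P+20\Delta$.

Every point of the slab $|\mathbf w\cdot\mathbf x|\le\gamma$ is an adversarial error, whatever its label. A classifier therefore gains by tilting its slab over the flipped labels, and a small tilt costs almost nothing. The next results show that the best tilt is hard to find.

### 3.1 Negative results

**Theorem 4.** Let $\kappa\ge C_0$ and $d\ge\epsilon^{-6}$. A proper SQ $\epsilon$-learner whose tolerances are at least $d^{-c_0\kappa}$ makes at least $\exp(c_0\sqrt d)$ queries. This holds even if it is given $\mathbf w^*$.

The proof is in Appendix B.2. We first choose a noise profile whose optimal classifiers include a whole ring of directions around $\mathbf w^*$, at an angle of the largest order that Proposition 3 allows. We then let the flipping probability oscillate along one secret direction of the ring, in phase with the two faces of its slab. That direction becomes better than the ring's former optimum by $4\epsilon$, while low-degree moments reveal nothing about it.

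**Theorem 5.** Fix any rational $p$ and $\gamma$. Under the lattice assumption, there is no proper $\epsilon$-learner with running time $\mathrm{poly}(d/\epsilon)$.

The proof is in Appendix B.3. Both theorems apply directly to surrogate losses.

**Corollary 6.** Consider any surrogate loss, possibly depending on $d,p,\gamma,\epsilon$. Suppose that for every $P\in\mathscr M_d(p)$, excess surrogate risk at most $\delta$ over $\mathscr H_{\rm lin}$ implies excess adversarial error at most $\epsilon$. Then the lower bounds of Theorems 4 and 5 hold for minimizing the surrogate risk to within $\delta$.

An example is the supremum-based $\rho$-margin loss studied by Awasthi et al. (2021). Its risk exceeds $\mathcal R_P(\mathbf w)$ by an amount between $0$ and $\Pr(\gamma<|\mathbf w\cdot\mathbf x|\le\gamma+\rho)\le\rho$. It therefore satisfies the hypothesis with $\rho=\delta=\epsilon/2$. Sharpening this loss makes it nearly consistent, but also makes it hard to minimize.

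### 3.2 Positive results

**Theorem 7.** There is a proper $\epsilon$-learner with SQ complexity $d^{O(1+\kappa)}\,\mathrm{poly}(1/\epsilon)$. From i.i.d. examples, it runs in time $\big(d^{O(1+\kappa)}+2^{\mathrm{poly}(\kappa)}\big)\,\mathrm{poly}(1/\epsilon)$.

The proof is in Appendix B.4. The learner estimates $\mathbf w^*$ and then minimizes a surrogate that is polynomial only in the directions orthogonal to the estimate. For a tilt $\theta$ and degree $k$, the approximation error is $O(p\sin\theta/\sqrt k)$. Proposition 3 bounds the tilts that need to be examined.

**Corollary 8.** For $\kappa\ge C_0$ and $d\ge\epsilon^{-6}$, the SQ complexity of proper $\epsilon$-learning is
$$d^{\,\Theta\left(\frac{p^2\gamma^2}{\epsilon^2\log(1/p)}\right)}.$$
The same holds for inputs uniform on the unit sphere, with perturbation radius $\gamma/\sqrt d$.

## 4. Improper Learning

We now allow arbitrary outputs, such as neural networks, and keep the benchmark $\mathcal R_P^*$.

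### 4.1 Negative results

**Theorem 9.** Let $\gamma^2\le p/8$.

1. Let $\epsilon\le\gamma/4$, $d\ge\epsilon^{-6}$ and
$$\kappa'=\min\Big\{\frac{p^2\gamma^2}{\epsilon^2\log(\gamma/\epsilon)},\ \frac{p^2}{\gamma\epsilon}\Big\}\ \ge\ C_0.$$
Every SQ $\epsilon$-learner whose tolerances are at least $d^{-c_0\kappa'}$ makes at least $\exp(c_0\sqrt d)$ queries.
2. Fix rational $p$ and $\gamma$. Under the lattice assumption, no $\epsilon$-learner runs in time $\mathrm{poly}(d/\epsilon)$ and returns a classifier that can be evaluated in such time.

For $\epsilon\ge\gamma^3$, the exponent $\kappa'$ matches $\kappa$ up to a logarithmic factor. For fixed $p$ and $\gamma$, the bound is $d^{\Omega(1/\epsilon)}$. The proof, in Appendix B.3, starts from a different noise profile, for which $\mathbf w^*$ is optimal among *all* classifiers.

### 4.2 Positive results

The condition $\gamma^2=O(p)$ in Theorem 9 is necessary.

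**Theorem 10.** If $\gamma^2\ge6p$, there is an $\epsilon$-learner with running time and SQ complexity $\mathrm{poly}(d/\epsilon)$. It returns $\mathbf x\mapsto\mathbf u\cdot\mathbf x-\gamma$ for a unit vector $\mathbf u$.

The offset moves the slab to a region of lower density. In this regime, that saves more than any tilt can. The proof is in Appendix B.5.

## 5. Conclusion

On the family containing the unit circle counterexample, the obstacle to adversarial consistency is computational. Among proper SQ learners of polynomial complexity, standard training has the best worst-case excess adversarial error up to a constant factor, and we have determined the cost of any further improvement. For improper learners, we have located the threshold for tractability up to a constant factor in $\gamma$. The exact threshold, and the exact improper exponent below it, remain open.

## Appendix A. Related Work

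Bao, Scott and Sugiyama (2020) began the study of adversarial calibration, and Awasthi et al. (2021) separated it from consistency. Awasthi et al. (2022) gave adversarial $\mathscr H$-consistency bounds, including under Massart noise, but these contain minimizability gaps that need not vanish. Over all measurable functions, Frank and Niles-Weed (2023) characterized the consistent losses and Frank (2025) gave rates. These results do not address the cost of minimization.

For robust halfspaces, Montasser et al. (2020) gave efficient algorithms under random classification noise. Zou, Frei and Gu (2021) obtained constant-factor approximations under well-behaved marginals. Diakonikolas, Kane and Manurangsi (2020) proved hardness of proper learning for arbitrary distributions, where standard learning is hard too. Bubeck, Price and Razenshteyn (2018) and Degwekar, Nakkiran and Vaikuntanathan (2019) separated standard from robust learning with purpose-built tasks.

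For the standard loss with Gaussian inputs and arbitrary labels, the SQ complexity is $d^{\Theta(1/\epsilon^2)}$ (Kalai et al., 2008; Diakonikolas, Kane and Nelson, 2010; Diakonikolas, Kane, Pittas and Zarifis, 2021). Lattice-based hardness is due to Diakonikolas, Kane and Ren (2023) and Tiegel (2023). Under Massart noise, the superpolynomial Gaussian lower bounds of Diakonikolas, Kane, Kontonis, Tzamos and Zarifis (2022), and those for testable learning by Diakonikolas, Iakovidis, Kane and Liu (2026), need a strongly biased halfspace or a noise rate approaching $1/2$. Ours hold for a known homogeneous halfspace and any positive noise rate.

We borrow the following tools.

- **Lower bounds.** Hidden directions come from Diakonikolas, Kane and Stewart (2017), and moment matching by $L_1$ duality from Diakonikolas, Kane, Pittas and Zarifis (2021). The counting argument follows Szörényi (2009). Periodic labels appear in the two lattice reductions above. Certifying adversarial optimality by matching opposite labels follows Bhagoji, Cullina and Mittal (2019).
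- **Algorithm.** Lemma 14 is an SQ version of the band argument of Diakonikolas, Kontonis, Tzamos and Zarifis (2020). Lemma 15 uses the mollification of Diakonikolas, Kane and Nelson (2010). Localization was combined with polynomial approximation by Daniely (2015). Spectral dimension reduction for proper learning appears in Diakonikolas, Kane, Kontonis, Tzamos and Zarifis (2021) and Tikhonov and Vasilyan (2026).

## Appendix B. Deferred Proofs

Let $\nu$ be the standard normal density. Given a unit vector $\mathbf u$, write $\mathbf x=a\mathbf u+\mathbf z$ with $\mathbf z\perp\mathbf u$, and put $\sigma=\operatorname{sgn}a$. Every unit vector has the form
$$\mathbf w_{\theta,\mathbf v}=c\,\mathbf u+s\,\mathbf v,\qquad c=\cos\theta,\quad s=\sin\theta,$$
with $\theta\in[0,\pi]$ and a unit vector $\mathbf v\perp\mathbf u$. Put $\zeta=\mathbf v\cdot\mathbf z$ and $t=\mathbf w_{\theta,\mathbf v}\cdot\mathbf x=ca+s\zeta$.

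Let $H_j$ be the orthonormal Hermite polynomials. Norms of functions are taken under the Gaussian measure. We use three standard facts.

- **(H1)** $\mathbb E[H_i(\mathbf v\cdot\mathbf z)H_j(\mathbf v'\cdot\mathbf z)]=\mathbb 1_{i=j}\,(\mathbf v\cdot\mathbf v')^j$ for unit vectors $\mathbf v,\mathbf v'\perp\mathbf u$.
- **(H2)** $|\mathbb E[e^{i\omega\zeta}H_j(\zeta)]|^2=\Pr(\mathrm{Poi}(\omega^2)=j)$.
- **(H3)** $\|q\|_2\le3^k\|q\|_1$ for complex polynomials of degree at most $k$. This follows from hypercontractivity, $\|q\|_4\le3^{k/2}\|q\|_2$, and Hölder's inequality.

### B.1 Proof of Proposition 3

Let $h(t)=\mathbb 1_{t>\gamma}-\mathbb 1_{t<-\gamma}$ and $S=\Pr(|t|\le\gamma)\le\gamma$. Since $\mathbb 1_{yt>\gamma}=\frac12(\mathbb 1_{|t|>\gamma}+yh(t))$,
$$\mathcal R_P(\mathbf w_{\theta,\mathbf v})=\tfrac12(1+S)-\tfrac12\,\mathbb E[y\,h(t)].\tag{1}$$
When $\mathbf u=\mathbf w^*$, separating the cases $|t|\le\gamma$, $\sigma t>\gamma$ and $\sigma t<-\gamma$ gives
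$$\mathcal R_P(\mathbf w_{\theta,\mathbf v})=S+\mathbb E[\xi]-\mathbb E[\xi\,\mathbb 1_{|t|\le\gamma}]+\mathbb E[(1-2\xi)\mathbb 1_{\sigma t<-\gamma}].\tag{2}$$

We compute two probabilities in polar coordinates, as in Craig (1991). In the $(a,\zeta)$-plane, the angle is uniform and the radius exceeds $r$ with probability $e^{-r^2/2}$. The set $\{\sigma t<0\}$ consists of two wedges of angle $\theta$ bordering the line $t=0$. Hence
$$D(\theta):=\Pr(\sigma t<-\gamma)=\frac1\pi\int_0^\theta e^{-\gamma^2/(2\sin^2\alpha)}\,d\alpha\ \le\ \frac\theta\pi e^{-\gamma^2/(2\theta^2)}.\tag{3}$$
Let $M(\theta)=\Pr(|t|\le\gamma<|a|)$. For $0<\theta\le\pi/2$, we have $|t|<|a|$ exactly at polar angles $\alpha\in(\frac\theta2-\frac\pi2,\frac\theta2)$ modulo $\pi$. Integrating $e^{-\gamma^2/(2\cos^2\alpha)}-e^{-\gamma^2/(2\cos^2(\alpha-\theta))}$ over these angles and cancelling the overlap gives
$$M(\theta)=\frac1\pi\int_{-\theta/2}^{\theta/2}\Big(e^{-\gamma^2/(2\cos^2\alpha)}-e^{-\gamma^2/(2\sin^2\alpha)}\Big)d\alpha\ \le\ \frac\theta\pi.\tag{4}$$

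**Proof of Proposition 3.** Take $\mathbf u=\mathbf w^*$ and let $\mathbf w=\mathbf w_{\theta,\mathbf v}$ be a minimizer. By (2),
$$0\le\mathcal R_P(\mathbf w^*)-\mathcal R_P(\mathbf w)\le pM(\theta)-\tfrac12D(\theta).$$
As $M(\theta)\le S$, this gives $D(\theta)\le2p\gamma$.

Put $\bar\theta=20\gamma/\sqrt{\log(1/p)}$. If $\bar\theta>\pi/2$, both claims follow because $\sin\theta$ and $M(\theta)$ are at most $1$. Otherwise, suppose $\theta\ge\bar\theta$. On $[\bar\theta/2,\bar\theta]$ we have $\sin\alpha\ge\bar\theta/\pi$, so (3) gives
$$D(\theta)\ge\frac{\bar\theta}{2\pi}\,p^{\pi^2/800}\ge\frac{10\gamma}{\pi}\sqrt{\frac p{\log(1/p)}}>2p\gamma,$$
using $p\log(1/p)\le1$. This is a contradiction. Thus $\theta<\bar\theta$, and $pM(\theta)\le p\bar\theta=20\Delta$ by (4). ∎

### B.2 Proof of Theorem 4

**Lemma 11.** Let $\lambda$ be a positive integer multiple of $2\pi/\gamma$.

1. $\mathbb E[\sin(\lambda t)h(t)]\ge0.32/\lambda$.
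2. Let $\theta\in(0,\pi/2]$ and let $k\ge1$ be an integer with $\lambda^2s^2\ge100k$. There is a measurable $\chi:\mathbb R^2\to[-1,1]$ such that $\mathbb E_\zeta[\chi(a,\zeta)H_j(\zeta)]=0$ for all $a$ and all $j\le k$, and $\mathbb E[\chi(a,\zeta)h(t)]\ge1/(8\lambda)$.

**Proof.** We have $\cos\lambda\gamma=1$ and $\sin\lambda\gamma=0$. Integrating by parts twice,
$$\mathbb E[\sin(\lambda t)h(t)]=2\int_\gamma^\infty\sin(\lambda t)\nu(t)\,dt=\frac{2\nu(\gamma)}\lambda-\frac2{\lambda^2}\int_\gamma^\infty\sin(\lambda t)\nu''(t)\,dt.$$
Since $\int_0^\infty|\nu''|=2\nu(1)$, $\gamma\le1$ and $\lambda\ge2\pi$, this is at least $2\nu(1)(1-1/\pi)/\lambda\ge0.32/\lambda$.

For part 2, put $\omega=\lambda s\ge10$. We have $\Pr(\mathrm{Poi}(\omega^2)\le k)\le2^ke^{-\omega^2/2}$. By (H2) and (H3), every polynomial $q$ of degree at most $k$ satisfies
$$|\mathbb E[e^{i\omega\zeta}q(\zeta)]|\le(3\sqrt2)^ke^{-\omega^2/4}\|q\|_1\le e^{-\omega^2/5}\|q\|_1.$$
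By the Hahn–Banach theorem, there is a function $r$ with $|r|\le e^{-\omega^2/5}$ such that $e^{i\omega\zeta}-r(\zeta)$ is orthogonal to all these polynomials. Define
$$\chi(a,\zeta)=\tfrac12\operatorname{Im}\big[e^{i\lambda ca}(e^{i\omega\zeta}-r(\zeta))\big]=\tfrac12\sin(\lambda t)-\tfrac12\operatorname{Im}\big[e^{i\lambda ca}r(\zeta)\big].$$
It is bounded by $1$ and has the required orthogonality.

We claim that $|\mathbb E_a[e^{i\lambda ca}h(ca+s\zeta)]|\le2\omega/\lambda$ for each $\zeta$. If $c<1/2$, the right side is $2s\ge1$. If $c\ge1/2$, the function $a\mapsto\nu(a)h(ca+s\zeta)$ has total variation at most $4\nu(0)$, so the left side is at most $4\nu(0)/(\lambda c)\le3.2/\lambda$. This proves the claim. Therefore
$$\mathbb E[\chi h]\ge\frac{0.32-2\omega e^{-\omega^2/5}}{2\lambda}\ge\frac1{8\lambda}.\qquad∎$$

Fix $\mathbf u=\mathbf e_1$. A *profile* is a measurable function $\xi_0:\mathbb R\to[p/4,3p/4]$. It defines a distribution $P_0\in\mathscr M_d(p)$ with $\mathbf w^*=\mathbf u$ and $\xi(\mathbf x)=\xi_0(a)$. The error $\mathcal R_{P_0}(\mathbf w_{\theta,\mathbf v})$ does not depend on $\mathbf v$, and we denote it by $R_0(\theta)$.

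**Lemma 12.** Fix a profile, an angle $\theta\in(0,\pi/2]$ and a set $\mathscr F$ of classifiers such that $\mathcal R_{P_0}(f)\ge R_0(\theta)-\epsilon$ for all $f\in\mathscr F$. Let $K=(p\min\{\sin\theta,\gamma\}/\epsilon)^2\ge C_0$ and $d\ge\epsilon^{-6}$. Then an SQ $\epsilon$-learner with outputs in $\mathscr F$ and tolerances at least $d^{-c_0K}$ makes at least $\exp(c_0\sqrt d)$ queries.

**Proof.** Let $\lambda$ be the largest multiple of $2\pi/\gamma$ not exceeding $p/(128\epsilon)$. Since $p\gamma/\epsilon\ge\sqrt{K}$ is large, $\lambda\ge p/(256\epsilon)$. Put $k=\lfloor K/(100\cdot256^2)\rfloor$, which is at least $8$ when $C_0$ is large. Take $\chi$ from Lemma 11 and write $\chi_{\mathbf v}(\mathbf x)=\chi(a,\mathbf v\cdot\mathbf z)$. Define $P_{\mathbf v}$ by
$$\mathbb E[y\mid\mathbf x]=\sigma(1-2\xi_0(a))+\tfrac p2\chi_{\mathbf v}(\mathbf x).$$
Its flipping probability is $\xi_0-\sigma p\chi_{\mathbf v}/4\in[0,p]$, so $P_{\mathbf v}\in\mathscr M_d(p)$ with $\mathbf w^*=\mathbf u$. By (1),
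$$\mathcal R^*_{P_{\mathbf v}}\le\mathcal R_{P_{\mathbf v}}(\mathbf w_{\theta,\mathbf v})\le R_0(\theta)-\frac p{32\lambda}\le R_0(\theta)-4\epsilon.\tag{5}$$

A random choice and a union bound give $N=\exp(\Omega(\sqrt d))$ unit vectors in $\mathbf u^\perp$ with pairwise inner products at most $d^{-1/4}$ in absolute value. For two distinct such vectors, expanding in $\zeta$ for each $a$ and using (H1) gives $|\mathbb E[\chi_{\mathbf v}\chi_{\mathbf v'}]|\le d^{-k/4}$.

Put $\tau=2d^{-k/8}\le\epsilon$. For a query $q$, let $\bar q(\mathbf x)=\frac12(q(\mathbf x,1)-q(\mathbf x,-1))$. Then $\mathbb E_{P_{\mathbf v}}[q]-\mathbb E_{P_0}[q]=\frac p2\mathbb E[\bar q\chi_{\mathbf v}]$. Suppose this exceeds $\tau$ in absolute value for $m$ of the vectors. With suitable signs, the Cauchy–Schwarz inequality gives
$$m^2\tau^2\le\Big\|\sum\pm\chi_{\mathbf v}\Big\|_2^2\le m+m^2d^{-k/4},$$
so $m\le d^{k/4}$.

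Consider a learner making at most $Q$ queries of tolerance at least $\tau$. Let the oracle for $P_{\mathbf v}$ return $\mathbb E_{P_0}[q]$ whenever that answer is valid. Fix the learner's randomness, and let $f$ be its output when all answers are those of $P_0$. Regard $\ell_\gamma(f,\cdot,\cdot)$ as one more query. For all but $(Q+1)d^{k/4}$ of the vectors, the learner returns $f$ on $P_{\mathbf v}$ and
$$\mathcal R_{P_{\mathbf v}}(f)\ge\mathcal R_{P_0}(f)-\tau\ge R_0(\theta)-2\epsilon.$$
By (5), it fails on these vectors. Averaging over its randomness gives $(Q+1)d^{k/4}\ge2N/3$. Finally, $k\le K\le\epsilon^{-2}\le d^{1/3}$ and $d$ is large, so $Q\ge\exp(c_0\sqrt d)$. ∎

**Proof of Theorem 4.** Take $\xi_0(a)=p/4$ for $|a|\le\gamma$ and $\xi_0(a)=3p/4$ otherwise. By (2),
$$R_0(\theta)-R_0(0)=-\tfrac p2M(\theta)+\mathbb E[(1-2\xi_0(a))\mathbb 1_{\sigma t<-\gamma}].\tag{6}$$
For $\theta\le\pi/2$, replacing $\theta$ by $\pi-\theta$ preserves $M$ and decreases $\sigma t=c|a|+s\sigma\zeta$ pointwise. Hence the continuous function $R_0$ attains its minimum over $[0,\pi]$ at some $\theta_0\le\pi/2$.

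Let $\theta_1=\gamma/(3\sqrt{\log(1/p)})\le0.29$. By (3) and (4),
$$D(\theta_1)\le\frac{\theta_1}\pi p^{4.5},\qquad M(\theta_1)\ge\frac{\theta_1}\pi\big(e^{-0.52}-p^{18}\big)\ge0.59\,\frac{\theta_1}\pi.$$
Using (4) and (6),
$$-\frac{p\theta_0}{2\pi}\le R_0(\theta_0)-R_0(0)\le R_0(\theta_1)-R_0(0)\le-\frac{p\theta_1}{2\pi}\big(0.59-2p^{3.5}\big).$$
Thus $\theta_0\ge\theta_1/2$, and $\min\{\sin\theta_0,\gamma\}\ge\theta_1/\pi$. Apply Lemma 12 with $\theta=\theta_0$ and $\mathscr F=\mathscr H_{\rm lin}$, noting that $K\ge\kappa/(9\pi^2)$. ∎

### B.3 Proof of Theorem 5 and Theorem 9

Define the three-point loss
$$\ell^\circ(f,\mathbf x,y)=\max_{j\in\{-1,0,1\}}\mathbb 1_{yf(\mathbf x+j\gamma\mathbf u)\le0}\ \le\ \ell_\gamma(f,\mathbf x,y).$$
For $\epsilon\le\gamma/4$, define $\theta_\epsilon\in(0,\gamma]$ by
$$\theta_\epsilon^2=\min\Big\{\frac\epsilon{2\gamma},\ \frac{\gamma^2}{2\log(\gamma/\epsilon)}\Big\}.$$

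**Lemma 13.** Each of the following profiles satisfies $R_0(\theta)\le R_0(0)+\epsilon$ for all $\theta\le\theta_\epsilon$.

1. The profile $\xi_0\equiv p/2$. For it, $\mathcal R_{P_0}(\mathbf w)\ge R_0(0)$ for all $\mathbf w\in\mathscr H_{\rm lin}$.
2. When $\gamma^2\le p/8$, the profile $\xi_0=1-G$ with $G(a)=(1-\frac{3p}4)\exp(\frac12\min\{a^2,4\gamma^2\})$. For it, $\mathbb E_{P_0}[\ell^\circ(f,\mathbf x,y)]\ge R_0(0)$ for every Borel $f$.

**Proof.** By (3), $D(\theta)\le\epsilon/\pi$ for $\theta\le\theta_\epsilon$. For the first profile, (2) gives $R_0(\theta)-R_0(0)=(1-p)D(\theta)$, which proves both of its claims.

The second function is a profile because $1-\frac{3p}4\le G\le(1-\frac{3p}4)e^{p/4}\le1-\frac p4$. Given $t$, the variable $a$ has law $N(ct,s^2)$, so $\mathbb E[e^{a^2/2}\mid t]=e^{t^2/2}/c$. Thus $\mathbb E[G(a)\mid t]\le G(t)/c$ when $|t|\le\gamma$. By (2),
$$R_0(\theta)-R_0(0)\le\mathbb E[(G(a)-G(t))\mathbb 1_{|t|\le\gamma}]+D(\theta)\le\Big(\frac1c-1\Big)\gamma+\frac\epsilon\pi\le\gamma\theta^2+\frac\epsilon\pi\le\epsilon.$$

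It remains to bound the three-point loss. Let $m_\pm(a)=\nu(a)P_0(y=\pm1\mid a)$, so that $m_-(a)=m_+(-a)$ and $R_0(0)=2\int_{-\infty}^\gamma m_+$. We claim that for almost every $b\le-\gamma$,
$$m_-(b)\ge m_+(b+2\gamma)\,\mathbb 1_{b\ge-5\gamma}+m_+(b)\,\mathbb 1_{b<-3\gamma}.\tag{7}$$
There are three cases.

- If $-2\gamma<b\le-\gamma$, equality holds because $G\nu$ is constant on $[-2\gamma,2\gamma]$.
- If $-5\gamma\le b<-2\gamma$, then $\nu(0)\le2\nu(b)$ because $\gamma^2\le1/32$. The right side is at most $3p\nu(b)\le(1-p)\nu(b)\le m_-(b)$.
- If $b<-5\gamma$, the claim reads $G(b)\ge\xi_0(b)$.

Fix $\mathbf z$ and let $L_\pm(a)=\ell^\circ(f,a\mathbf u+\mathbf z,\pm1)$. We have $L_+(a)+L_-(a)\ge1$ and $L_+(a)+L_-(a-2\gamma)\ge1$, since in each pair both losses inspect a common point. By (7),
$$\int_{-\infty}^{\gamma}\!L_+m_++\int_{-\infty}^{-\gamma}\!L_-m_-\ \ge\int_{-\infty}^{-3\gamma}\!(L_++L_-)\,m_++\int_{-3\gamma}^{\gamma}\!\big(L_+(a)+L_-(a-2\gamma)\big)m_+(a)\,da\ \ge\ \frac{R_0(0)}2.$$
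The mirror argument gives $\int_\gamma^\infty L_+m_++\int_{-\gamma}^\infty L_-m_-\ge R_0(0)/2$. Add the two bounds and average over $\mathbf z$. ∎

**Proof of Theorem 9, part 1.** Apply Lemma 12 with the second profile, $\theta=\theta_\epsilon$, and $\mathscr F$ the set of all Borel functions. Lemma 13 verifies the hypothesis, and $K=(p\sin\theta_\epsilon/\epsilon)^2\ge2\kappa'/\pi^2$. ∎

**Proof of Theorem 5 and of Theorem 9, part 2.** For Theorem 5, use the first profile and the test loss $\ell_\gamma$. For Theorem 9, use the second profile and the test loss $\ell^\circ$. In both cases, the test loss of the learner's output can be evaluated in polynomial time.

Given an instance of $\mathrm{CLWE}_n$, set
$$d=n+1,\qquad\lambda=\frac{2\pi n^2}\gamma,\qquad\theta=\arcsin\frac{6\sqrt n}\lambda,\qquad\epsilon=\frac p{100\lambda}.$$
Then $\theta^2=O(n^{-3})$ and $\theta_\epsilon^2=\Theta(n^{-2})$, so $\theta\le\theta_\epsilon$ for large $n$. From each pair $(\mathbf z,\Phi)$, draw $a\sim N(0,1)$, put $\mathbf x=(a,\mathbf z)$, and draw $y\in\{-1,1\}$ with mean
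$$\sigma(1-2\xi_0(a))+\tfrac p2\sin(\lambda ca+\Phi).$$

If $\Phi$ is uniform, the examples follow $P_0$. By Lemma 13, every output has expected test loss at least $R_0(0)$.

Otherwise, averaging over $e$ gives
$$\mathbb E[y\mid\mathbf x]=\sigma(1-2\xi_0(a))+\tfrac p2\exp(-\tfrac12)\sin(\lambda t),\qquad t=\mathbf w_{\theta,\mathbf v}\cdot\mathbf x.$$
This distribution $P$ lies in $\mathscr M_d(p)$. By (1) and Lemmas 11 and 13,
$$\mathcal R_P^*\le R_0(\theta)-0.04\,p/\lambda\le R_0(0)-3\epsilon.$$
With probability at least $2/3$, the learner's output then has expected test loss at most $R_0(0)-2\epsilon$.

The number $R_0(0)$ is an explicit one-dimensional integral. Estimating the test loss on $O(\epsilon^{-2})$ fresh examples therefore distinguishes the two cases with constant advantage, which repetition amplifies. The total time is $\mathrm{poly}(n)$, contradicting the lattice assumption. ∎

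### B.4 Proof of Theorem 7

We will estimate means of unbounded functions. If $\mathbb E[q^2]\le B$, truncating $q$ at $\pm2B/\alpha$ changes its mean by at most $\alpha/2$. One query of tolerance $\alpha^2/(4B)$ therefore estimates $\mathbb E[q]$ to within $\alpha$.

**Lemma 14.** For $0<\delta\le1/4$, a unit vector $\mathbf u$ with $\angle(\mathbf u,\mathbf w^*)\le2\delta$ can be found with running time and SQ complexity $\mathrm{poly}(d/\delta)$.

**Proof.** We have $\mathbb E[y\mathbf x]\cdot\mathbf w^*\ge\frac12\mathbb E|\mathbf w^*\cdot\mathbf x|>0.39$. Normalizing an estimate of $\mathbb E[y\mathbf x]$ with error $0.1$ gives an initial $\mathbf u$ at an acute angle to $\mathbf w^*$.

Given $\mathbf u$, let $\mathbf m=\mathbb E[\,y\mathbf z\mid|a|\le\delta/4\,]$, so that $\|\mathbf m\|\le0.8$. Compute $\hat{\mathbf m}\perp\mathbf u$ within $0.1$ of $\mathbf m$. Replace $\mathbf u$ by the normalization of $\mathbf u+\mu\hat{\mathbf m}$, where $\mu=\frac14\sin\delta$.

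Write $\mathbf w^*=\mathbf w_{\theta,\mathbf v}$ and suppose $\delta\le\theta<\pi/2$. If $|a|\le\delta/4$ and $|\zeta|>1/4$, then $\operatorname{sgn}(\mathbf w^*\cdot\mathbf x)=\operatorname{sgn}\zeta$. Hence
$$\mathbf m\cdot\mathbf v\ge\tfrac12\mathbb E[|\zeta|\mathbb 1_{|\zeta|>1/4}]-\mathbb E[|\zeta|\mathbb 1_{|\zeta|\le1/4}]\ge0.35,$$
and $\hat{\mathbf m}\cdot\mathbf v\ge1/4$. After the update, $\mathbf u\cdot\mathbf w^*\ge(c+\mu^2)/(1+\mu^2/2)\ge c+\mu^2/3$. The angle therefore falls below $\delta$ within $\lceil3/\mu^2\rceil$ updates. Each update turns $\mathbf u$ by at most $\delta$, so from then on the angle stays at most $2\delta$. ∎

**Lemma 15.** For every integer $k\ge1$, there are polynomials $(q_\beta)_{\beta\in\mathbb R}$ of degree at most $k$, depending measurably on $\beta$, with the following properties.

- $\|q_\beta\|_2\le1$, and $q_\beta$ is constant when $|\beta|>\sqrt k$.
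- The error $\mathcal E(\beta)=\mathbb E|q_\beta(\zeta)-\mathbb 1_{\zeta>\beta}|$ satisfies $\sup_\beta\mathcal E(\beta)=O(k^{-1/2})$ and $\int\mathcal E(\beta)\,d\beta=O(k^{-1/2})$.

**Proof.** Let $W$ have density proportional to $(\sin(x/4)/x)^4$. Then $\mathbb E|W|<\infty$, and the characteristic function of $W$ vanishes outside $[-1,1]$. Put $\omega_0=\sqrt k/2$ and $F_\beta(\zeta)=\Pr_W(W\le\omega_0(\zeta-\beta))$.

The integral of $|F_\beta(\zeta)-\mathbb 1_{\zeta>\beta}|$ over either variable equals $\mathbb E|W|/\omega_0$. So both the supremum and the integral over $\beta$ of its Gaussian mean are $O(k^{-1/2})$.

By Fourier inversion, $F_\beta'(\zeta)=\frac1{2\pi}\int_{-\omega_0}^{\omega_0}\psi(\omega)e^{i\omega\zeta}d\omega$ with $|\psi|\le1$. Since $H_j'=\sqrt jH_{j-1}$, the part of $F_\beta$ of degree above $k$ has norm at most that of the part of $F'_\beta$ of degree at least $k$. By (H2), this is at most
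$$\frac{\omega_0}\pi\Pr(\mathrm{Poi}(k/4)\ge k)^{1/2}\le\sqrt k\,\big(2^{-k}e^{k/4}\big)^{1/2}\le\sqrt k\,e^{-k/5}.$$

For $|\beta|\le\sqrt k$, let $q_\beta$ be the Hermite expansion of $F_\beta$ truncated at degree $k$. For $|\beta|>\sqrt k$, let $q_\beta=\mathbb 1_{\beta<0}$, whose error is at most $e^{-\beta^2/2}$. Adding these errors proves the lemma. ∎

The coefficients of $q_\beta$ are explicit integrals, computable to accuracy $\alpha$ in time $\mathrm{poly}(2^k/\alpha)$.

**Proof of Theorem 7.** It suffices to reach excess error $O(\epsilon)$ and then rescale $\epsilon$. Obtain $\mathbf u$ from Lemma 14 with $\delta=\epsilon^2$, and set
$$s_0=\frac{20\gamma}{\sqrt{\log(1/p)}}+2\epsilon,\qquad k=\big\lceil(ps_0/\epsilon)^2\big\rceil=O(1+\kappa).$$

*Step 1: a grid of angles.* The errors of two unit vectors at angle $\alpha\le1$ differ by at most $\alpha$. Indeed, their projections are $Z\cos\frac\alpha2\pm Z'\sin\frac\alpha2$ for independent standard normals $Z,Z'$. A given level separates the two with probability at most $\tan\frac\alpha2\le\alpha$, and (1) applies.

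Let $\mathscr G$ be the set of multiples $\theta$ of $\epsilon$ in $(0,\pi)$ with $\sin\theta\le s_0$. By Proposition 3, some $\mathbf w_{\theta,\mathbf v}$ with $\theta\in\mathscr G$ has excess error at most $\epsilon$.

*Step 2: the surrogate.* Let $g(\mathbf x)=\frac12(\sigma-\mathbb E[y\mid\mathbf x])$. Then $|g|\le1$ everywhere. Also $|g|\le p$ outside the set where $\mathbf u$ and $\mathbf w^*$ disagree, which has probability at most $\epsilon^2$. By (1),
$$\mathcal R_P(\mathbf w_{\theta,\mathbf v})=S+D(\theta)+\mathbb E[g\,h(t)].$$
For $\theta\in\mathscr G$, put $\beta_\pm=(\pm\gamma-ca)/s$. Almost surely, $h(t)=\mathbb 1_{\zeta>\beta_+}+\mathbb 1_{\zeta>\beta_-}-1$. Define
$$Q_\theta(a,\zeta)=q_{\beta_+}(\zeta)+q_{\beta_-}(\zeta)-1=\sum_{j=0}^kb_j(a)H_j(\zeta),\qquad J_\theta(\mathbf v)=\mathbb E[g\,Q_\theta(a,\mathbf v\cdot\mathbf z)].$$
Note that $\sum_jb_j(a)^2\le9$.

If $|c|\ge1/2$, each of $\beta_\pm$ has density at most $s$, and we use the integral bound of Lemma 15. If $|c|<1/2$, then $s\ge1/2$, and we use the uniform bound. In both cases $\|Q_\theta-h(t)\|_1=O(s/\sqrt k)$. The same two cases show that the set $A$ of values $a$ for which $Q_\theta(a,\cdot)$ is non-constant has probability at most $4s\sqrt k$. Since $\|Q_\theta-h(t)\|_2\le4$ and $ps\le\epsilon\sqrt k$,
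$$\big|\mathcal R_P(\mathbf w_{\theta,\mathbf v})-S-D(\theta)-J_\theta(\mathbf v)\big|\le O(ps/\sqrt k)+4\epsilon=O(\epsilon).\tag{8}$$

*Step 3: estimation.* Let $\mathbf H_j(\mathbf z)$ be the symmetric Hermite tensor, for which $\langle\mathbf H_j(\mathbf z),\mathbf v^{\otimes j}\rangle=H_j(\mathbf v\cdot\mathbf z)$ on unit vectors. Its entries have second moment at most $1$, and Bessel's inequality gives $\|\mathbb E[f\mathbf H_j]\|_F\le\|f\|_2$. We have
$$J_\theta(\mathbf v)=\sum_{j=0}^k\langle T_j,\mathbf v^{\otimes j}\rangle,\qquad T_j=\mathbb E\big[\tfrac12(\sigma-y)\,b_j(a)\,\mathbf H_j(\mathbf z)\big].$$
Estimate each $T_j$ by a symmetric tensor $\hat T_j$ with Frobenius error at most $\epsilon/(k+1)$. Over all $\theta\in\mathscr G$, this has SQ complexity $d^{O(k)}\mathrm{poly}(1/\epsilon)$. The resulting polynomial $\hat J_\theta$ is within $\epsilon$ of $J_\theta$ on unit vectors.

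By (8) and Step 1, any $O(\epsilon)$-minimizer of $D(\theta)+\hat J_\theta(\mathbf v)$ has excess error $O(\epsilon)$. This proves the SQ bound. Empirical averages answer all the queries in time $d^{O(k)}\mathrm{poly}(1/\epsilon)$.

*Step 4: minimization.* For $j\ge1$, the coefficient $b_j$ vanishes outside $A$. Hence
$$\|T_j\|_F\le3\,\mathbb E_a\big[\mathbb 1_A\,\|g(a,\cdot)\|_2\big]\le3\big(4ps\sqrt k+\epsilon\big)\le15k\epsilon,$$
and $\|\hat T_j\|_F\le16k\epsilon$.

Flatten each of $\hat T_1,\dots,\hat T_k$ into a matrix whose rows correspond to its first index. Let $V$ be the span of all their left singular vectors with singular value at least $\epsilon/k^2$. Then $\dim V\le256k^7$. Let $\Pi$ be the projection onto $V$. Replacing one factor at a time and using symmetry, every unit vector $\mathbf v$ satisfies
$$|\hat J_\theta(\mathbf v)-\hat J_\theta(\Pi\mathbf v)|\le\sum_{j=1}^k\frac{j\epsilon}{k^2}\le\epsilon.$$

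Let $V'$ be $V$ enlarged by one orthogonal direction of $\mathbf u^\perp$, if there is one. Every unit vector $\mathbf v\perp\mathbf u$ has the same projection as some unit vector of $V'$. Restricting to $V'$ therefore loses at most $2\epsilon$.

Finally, $\hat J_\theta$ is $16k^3\epsilon$-Lipschitz on the unit ball. So it suffices to restrict the tensors to $V'$ and search a $1/(16k^3)$-net of its unit sphere. This takes time $d^{O(k)}+2^{\mathrm{poly}(k)}$ for each $\theta\in\mathscr G$. ∎

### B.5 Proof of Corollary 8 and Theorem 10

**Proof of Corollary 8.** For Gaussian inputs, combine Theorems 4 and 7, using $\kappa\le\epsilon^{-2}\le d^{1/3}$.

A Gaussian input gives a spherical one through $\bar{\mathbf x}=\mathbf x/\|\mathbf x\|$. Conversely, multiplying a spherical input by an independent radius, distributed as $\|\mathbf x\|$, gives a Gaussian one. Both operations preserve the noise bound, and both allow statistical queries to be simulated with the same tolerance.

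The two losses of $\mathbf w$ differ only if $|\mathbf w\cdot\bar{\mathbf x}|$ lies between $\gamma/\sqrt d$ and $\gamma/\|\mathbf x\|$. The variable $\mathbf w\cdot\bar{\mathbf x}$ is independent of $\|\mathbf x\|$ and has density $O(\sqrt d)$. This event therefore has probability
$$O\big(\mathbb E\,\big|1-\sqrt d/\|\mathbf x\|\big|\big)=O(d^{-1/2})=O(\epsilon^3).$$
Each problem thus reduces to the other with $\epsilon$ changed by a factor of at most $2$. ∎

**Proof of Theorem 10.** Obtain $\mathbf u$ from Lemma 14 with $\delta=\epsilon/2$, and return $f(\mathbf x)=a-\gamma$. A positive example is an adversarial error when $a\le2\gamma$, and a negative example when $a\ge0$. Therefore
$$\mathcal R_P(f)\le\Pr(0\le a\le2\gamma)+P(y\ne\sigma)\le\Pr(0\le a\le2\gamma)+\mathbb E[\xi]+\epsilon.$$
By (2), $\mathcal R_P^*\ge(1-p)S+\mathbb E[\xi]$. Finally,
$$S-\Pr(0\le a\le2\gamma)=\int_0^\gamma\big(\nu(a)-\nu(a+\gamma)\big)\,da\ge\big(1-e^{-\gamma^2/2}\big)\frac S2\ge\frac{\gamma^2S}6\ge pS.$$
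Together these give $\mathcal R_P(f)\le\mathcal R_P^*+\epsilon$. ∎
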